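# ResMem is universal: What a small model can gain by looking up its training set

Claude

*Autonomous unpublished manuscript*

## Abstract

A small model often predicts better when it may look up a few training examples. Residual memorization (ResMem) uses these examples in a very restricted way: it adds a weighted sum of their residuals to the model's output. We prove that in Gaussian process regression, with any kernel and any input distribution on a finite domain, this restriction costs only a factor in model size. Every predictor with $B$ bits of trained weights and $k$ adaptive lookups is matched, within a factor $1+\varepsilon$ in excess risk, by a linear ResMem rule with $O(Bk/\varepsilon^2)$ parameters and $k$ lookups. A worst-case version holds on every ball of a reproducing kernel Hilbert space (RKHS). For noisy labels and i.i.d. inputs, a single polynomial-time algorithm, iterated ResMem, matches all such predictors up to an additive $\varepsilon$. It uses the same sample, and its overhead is independent of the dimension and the sample size. Finally, we characterize the attainable risk. Up to constant factors in the resources, it is the squared distance of the features from being low rank plus sparse in some dictionary.

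## 1 Introduction

Retrieving training examples at test time can make up for limited model capacity. The retrieved examples may be averaged [2], passed through attention layers [3], or used for fine-tuning [4]. Yang et al. [1] proposed a particularly simple option, ResMem, which corrects a base model by the residuals of nearby training points. They proved that it is consistent for a linear problem with uniform covariates, with a risk bound of roughly $n^{-1/d}$ in dimension $d$.

That theorem compares ResMem with its own two components, and it says little in high dimension. A more elaborate system might do far better. Its weights could steer the retriever, each retrieved label could determine the next lookup, and a nonlinear network could combine the results. We therefore ask: *how much can any small model gain from retrieval, and does memorizing residuals obtain all of it?*

We answer this for regression. The competitor may use any architecture and any training procedure. We charge it only for the bits it learns from the labels and the labels it reads at test time. Our contributions are:

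1. We show that every such system is matched by a linear ResMem rule with the same number of lookups (Theorem 3.3). The model grows by a factor of order $k$, which is nearly optimal in the geometric form of the theorem (Proposition 3.4). Theorem 3.5 removes the prior.
2. We give one efficient algorithm that competes with all these systems. Its base model is trained without regard to the memory (Theorem 4.2).
3. We show that sparsity of the features in some dictionary, beyond a low-rank part, is necessary and sufficient for a small model with few lookups to succeed (Theorem 4.3 and Corollary 4.4).

### 1.1 Applicable scenarios

- **Learned retrieval.** The competitor's base model, embedding and retriever may be trained jointly, on the data it retrieves from.
- **Nonlinear readers.** It may process retrieved labels arbitrarily, including by attention, multi-step retrieval or test-time training.
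- **High dimension.** The general theorems need no smoothness, density or incoherence assumption. None of their bounds depends on the dimension.

## 2 Related work

Section 2.1 covers the theory of retrieval. Section 2.2 covers related algorithms and the techniques we borrow.

### 2.1 Retrieval for generalization: prior work

**Guarantees for particular systems.** Besides [1], Basu et al. [6, 7] bound the excess risk of local learning and of jointly trained retrievers and predictors. Singh et al. [5] fit empirical scaling laws in model size and datastore size. These works do not limit what other architectures could achieve.

**Sparse concepts.** Hübotter et al. [8] retrieve examples greedily to reduce posterior variance. Hübotter et al. [9] show that test-time training succeeds when concepts are sparse, under further hypotheses on neighborhoods. Theorem 4.3 needs no hypothesis on neighborhoods, and it also proves a converse.

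### 2.2 Relation to existing algorithms and techniques

**Low-rank plus local Gaussian processes.** Combining a low-rank model with a local correction is established practice [10, 11]. Kaminetz and Webber [12] show optimality of such approximations for a given sparsity pattern. Our comparison class contains all nonlinear and adaptive predictors.

**Optimality of linear methods.** Without trained weights, the optimality of nonadaptive linear rules under a Gaussian prior is classical [13]. Trained weights destroy the Gaussian posterior on which that argument rests. Our passage from Gaussian priors to worst-case risk follows the strategy of Juditsky and Nemirovski [14], whose estimators read all the data.

**Data structures with advice.** Our competitor is a real-valued analogue of a systematic data structure. Linear structures of this kind correspond to low-rank plus sparse decompositions [16]. Jukna and Schnitger [15] asked whether nonlinear ones can do better over $\mathbb F_2$. Replacing $B$ bits of advice by about $Bk$ revealed values is the presampling idea from the study of random oracles [17, 18]. We prove a version for arbitrarily correlated Gaussian variables. It has relative error because the values are chosen by adaptive sampling [19]. Our tightness example uses the polynomial construction of Alman and Williams [20].

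**Boosting and residual fitting.** Yang et al. view ResMem as two rounds of boosting. We use further rounds, and our analysis starts from the standard inequality for orthogonal greedy approximation [21]. Unlike in that setting, our algorithm never sees the dictionary it competes with.

## 3 Theoretical results

### 3.1 Assumptions and setting

**Assumption 3.1 (Gaussian target).** The target is $f_\star(x)=\langle\theta,x\rangle$ with $\theta\sim N(0,I_d)$. The training inputs $x_1,\dots,x_n\in\mathbb R^d$ are arbitrary. The labels are $y_i=f_\star(x_i)+\sigma\xi_i$, with $\sigma\ge0$ and independent standard Gaussian $\xi_i$. The test input $x$ has a finitely supported distribution $P$.

Here $x$ is a feature vector, so this covers every centered Gaussian process on a finite domain. Finiteness avoids questions of measurability, and the size of the support appears in no bound. The risk of a predictor is $R(\hat f)=\mathbb E(\hat f(x)-f_\star(x))^2$.

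**Definition 3.2 (Retrieval system).** For integers $B,k\ge1$, a *$(B,k)$-system* has two parts.

- A training map sends $y$ to weights $\omega\in\{0,1\}^B$.
- A prediction procedure receives $x$ and $\omega$, reads at most $k$ labels adaptively, and outputs a number.

Both parts know $P$, $\sigma$ and all training inputs. They may share a random seed and use unlimited computation. We write $\mathcal R(B,k)$ for the infimum of the risk over all such systems.

Embeddings and base-model residuals can be recomputed from the weights, the inputs and the labels read. The algorithm of [1] is therefore a system of this kind.

### 3.2 A decomposition of the risk

Let $\bar\theta=\mathbb E[\theta\mid y]$ and $\bar f(x)=\langle\bar\theta,x\rangle$. This is the best predictor of unlimited size. Call its risk $R_{\rm full}$. Every predictor satisfies
$$R(\hat f)=R_{\rm full}+\mathbb E\big(\hat f(x)-\bar f(x)\big)^2. \tag{1}$$
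The second term is the *excess risk*.

A *linear ResMem rule* has the form
$$\hat f(x)=g(x)+\sum_{i=1}^n w_i(x)\,(y_i-g_i),\qquad \|w(x)\|_0\le k, \tag{2}$$
where $g$ is a base model, $g_i$ is its fitted value for example $i$, and $w(x)$ does not depend on the labels. We use two kinds of base model with $m$ parameters.

- A *sketch base* keeps $m$ linear functions $z$ of $y$. It sets $g(x)=\mathbb E[f_\star(x)\mid z]$ and $g_i=\mathbb E[y_i\mid z]$.
- A *subspace base* uses a subspace $V\subseteq\mathbb R^d$ of dimension at most $m$. It sets $g(x)=\langle\Pi_V\bar\theta,x\rangle$ and $g_i=g(x_i)$, where $\Pi_V$ is the orthogonal projection onto $V$.

The second kind is governed by the geometric quantity
$$\mathsf A(V,k)=\mathbb E_x\min_{\|w\|_0\le k}\Big\{\operatorname{dist}^2\Big(x-\sum_i w_ix_i,\;V\Big)+\sigma^2\|w\|_2^2\Big\}. \tag{3}$$
The first term is the part of $x$ that is neither learned nor retrieved. The second is the retrieved noise. Let $\hat f_V$ be rule (2) with subspace base $V$ and the minimizing weights in (3).

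### 3.3 Main theoretical result

The proofs for this section are in Appendix B.

**Theorem 3.3 (Universality of ResMem).** Under Assumption 3.1, let $\varepsilon\in(0,1]$ and
$$m=(k+1)\lceil 16B/\varepsilon^2\rceil. \tag{4}$$

(i) Some rule (2), with $k$ lookups and a sketch base of at most $m$ parameters, satisfies
$$R(\hat f)-R_{\rm full}\le(1+\varepsilon)\big(\mathcal R(B,k)-R_{\rm full}\big).$$

(ii) Some subspace $V$ of dimension at most $m$ satisfies
$$\mathsf A(V,k)\le(1+\varepsilon)\,\mathcal R(B,k).$$
Moreover, $R(\hat f_V)\le R_{\rm full}+\mathsf A(V,k)\le(2+\varepsilon)\,\mathcal R(B,k)$.

Thus learned retrieval, adaptive lookups and nonlinear readers together save at most a factor $O(k/\varepsilon^2)$ in model size. Part (ii) also reduces lower bounds for all architectures to a problem of linear approximation.

The parameters of $\hat f_V$ do not need high precision. If inputs have norm at most 1 and $0<\sigma\le1$, then $\|x-\sum_iw_ix_i\|\le1+\sqrt k/\sigma$. Each coordinate of $\Pi_V\bar\theta$ is Gaussian with variance at most 1. So $O(\log(mk/(\sigma\eta)))$ bits per parameter change the root risk by at most $\eta\in(0,1)$.

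The factor $k$ in part (ii) cannot be replaced by $k^{1-c}$ for any $c>0$.

**Proposition 3.4 (Tightness).** Fix $\sigma\in(0,1]$. Along a sequence $k\to\infty$, and for every integer $r\ge1$, there is a problem with $B=rk^{o(1)}$ such that
$$\mathcal R(B,k)\le3\sigma^2,\qquad\text{while}\qquad \mathsf A(V,k)\ge1-o(1)\ \text{ whenever }\dim V\le rk.$$

The prior can be removed. A norm $\|\cdot\|_*$ on $\mathbb R^d$ has *type 2 with constant $\tau$* if
$$\mathbb E\Big\|\sum_j\gamma_jv_j\Big\|_*^2\le\tau^2\sum_j\|v_j\|_*^2$$
for all finite families $(v_j)$, where the $\gamma_j$ are independent standard Gaussians. Every Hilbert norm has $\tau=1$, and subspaces of $L^q$ with $2\le q<\infty$ have $\tau=O(\sqrt q)$.

**Theorem 3.5 (Worst-case universality).** Let $\theta$ be deterministic, and let $\|\cdot\|_*$ have type 2 with constant $\tau$. Suppose a $(B,k)$-system has risk at most $R_0>0$ for every $\|\theta\|_*\le1$. Then a randomly chosen rule (2) has risk at most $320\,\tau^2R_0$ for every such $\theta$. The rule makes $k$ lookups, and has $g(x)=\langle Ay,x\rangle$ and $g_i=g(x_i)$ with $\operatorname{rank}A\le(B+1)(k+1)$.

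### 3.4 Joint and sequential training

Yang et al. suggest training the base model jointly with the memory. The next example shows that this can change the scaling exponent. Theorem 3.3 then shows that no architecture improves the exponent further.

Fix $1<\beta<\alpha$. Let $x=(e_c,(s_jj^{-\alpha/2})_{j\le D})\in\mathbb R^{2D}$, where $\Pr(c=j)\propto j^{-\beta}$ on $[D]$ and the $s_j$ are independent random signs. The first block describes long-tailed facts, and the second describes shared features. Take $\sigma=0$ and any $n$ training inputs in the support that span $\mathbb R^{2D}$. Then $\bar\theta=\theta$ and $R(\hat f_V)=\mathsf A(V,k)$.

Let $V_p$ be spanned by the $p$ coordinates of largest second moment. It is the best subspace of dimension $p$ for a model without memory.

**Proposition 3.6 (Three exponents).** Fix $k\ge1$. As $p\to\infty$ with $D=p^2$ and $n\le p^{O(1)}$,
$$\underbrace{\mathsf A(V_p,0)\asymp p^{-(\beta-1)}}_{\text{no memory}},\qquad \underbrace{\mathsf A(V_p,k)\asymp p^{-(\beta-\beta/\alpha)}}_{\text{sequential}},\qquad \underbrace{\inf_{\dim V\le p}\mathsf A(V,k)\asymp p^{-(\alpha-1)}}_{\text{joint}}.$$
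The three exponents are strictly increasing, and $\mathcal R(p,k)\asymp p^{-(\alpha-1)}$.

## 4 Algorithmic results

Theorem 3.3 does not say how to find its rule efficiently. We now give an explicit algorithm that does not need to know $P$. The proofs are in Appendix C.

**Assumption 4.1 (Random design).** In addition to Assumption 3.1, the training inputs are i.i.d. from $P$, all inputs have norm at most 1, and $0<\sigma\le1$.

We write $\mathcal R_n(B,k)$ for the average of $\mathcal R(B,k)$ over the $n$ training inputs.

### 4.1 Details of the iterated ResMem algorithm

Split the examples into a set $I_{\rm base}$ of size $p$, batches $I_1,\dots,I_T$ of size $b$ each, and a pool $I_0$ containing the rest. All covariances below are conditional on the inputs, so they can be computed from the kernel.

1. **Train the base model.** Let $\hat f_0(x)=\mathbb E[f_\star(x)\mid y_{I_{\rm base}}]$. This is kernel ridge regression with $p$ coefficients.
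2. **Store its residuals.** For $i\in I_0$, store $r_i=y_i-\hat f_0(x_i)$.
3. **Repeat for $t=1,\dots,T$.** For $i\in I_t$, store $r_i=y_i-\hat f_{t-1}(x_i)$. At an input $x$, retrieve the single neighbor
$$i_t(x)=\operatorname*{argmax}_{i\in I_0\cup I_t}\big|\operatorname{Cov}\big(f_\star(x)-\hat f_{t-1}(x),\,r_i\big)\big|,$$
breaking ties by index. Define
$$\hat f_t(x)=\hat f_0(x)+\mathbb E\big[f_\star(x)-\hat f_0(x)\,\big|\,r_{i_1(x)},\dots,r_{i_t(x)}\big].$$

The output $\hat f_T$ is the base prediction plus a weighted sum of $T$ stored residuals. Training and prediction use only linear algebra and inner product search, and take polynomially many arithmetic operations.

### 4.2 One algorithm competes with every system

**Theorem 4.2.** Under Assumption 4.1, for all $n,B,k$ and $\varepsilon\in(0,1]$, there are
$$p\le B\cdot\operatorname{poly}\Big(\frac{k}{\sigma\varepsilon}\Big),\qquad T=O\Big(\frac{k^2}{\sigma^4\varepsilon^4}\Big)$$
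and $b$, none depending on $P$ or $d$, such that iterated ResMem on the same $n$ examples satisfies
$$\mathbb E\,R(\hat f_T)\le\mathcal R_n(B,k)+\varepsilon.$$

### 4.3 Which problems benefit from retrieval?

For a finite set $\mathcal D$, let $\operatorname{aconv}\mathcal D=\{\sum_{a\in\mathcal D}c_aa:\sum_a|c_a|\le1\}$. Define the *sparsity profile* of $P$ by
$$\mathsf S(m,N,\Lambda)=\inf_{V,\mathcal D}\ \mathbb E_x\operatorname{dist}^2\big(x,\;V+\Lambda\operatorname{aconv}\mathcal D\big).$$
Here $\dim V\le m$, and the dictionary $\mathcal D$ consists of at most $N$ vectors of norm at most 1. The profile does not refer to any algorithm or training set.

**Theorem 4.3.** Under Assumption 4.1:

(i) With $m$ as in (4), $\mathsf S(m,n,\sqrt k/\sigma)\le(1+\varepsilon)\,\mathcal R_n(B,k)$.

(ii) For $p,T,b\ge1$ with $p+Tb\le n$, and simultaneously for all $m,N,\Lambda$,
$$\mathbb E\,R(\hat f_T)\le\mathsf S(m,N,\Lambda)+\sqrt{2m/p}+7\Lambda T^{-1/4}+3\Lambda\sqrt{N/b}.$$

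The two bounds meet once constant factors in the resources are ignored.

**Corollary 4.4.** Fix $\sigma\in(0,1]$. Take any family of problems satisfying Assumption 4.1, indexed by $j$, in arbitrary dimensions and with integer scales $1\le B_j\le n_j$. Then, as $C\to\infty$ through the integers,
$$\lim_{C\to\infty}\ \sup_j\ \mathcal R^{(j)}_{Cn_j}(CB_j,C)\;=\;\lim_{C\to\infty}\ \sup_j\ \mathsf S^{(j)}(CB_j,Cn_j,C).$$

This gives a precise form to the split into coarse and fine structure hypothesized in [1]. The weights pay for a subspace whose dimension is comparable to the model size. Retrieval pays for a dictionary whose size is comparable to the sample size. No system with boundedly many lookups exploits anything else.

## 5 Discussion and future works

**Size of the overhead.** We do not know whether the factor $k$ is necessary for sketch bases in Theorem 3.3(i). This is a Gaussian analogue of the question in [15]. The polynomial in Theorem 4.2 has a large degree, which we have not optimized.

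**What the memory stores.** Definition 3.2 allows lookups of labels. Any table that cannot be recomputed from the weights and those labels must be counted in $B$. Iterated ResMem reads $T$ stored residuals, and recomputing them may take up to $2^T-1$ labels. Corollary 4.4 accounts for this cost. Whether polynomially many labels suffice is open.

**Distribution shift and other losses.** Theorems 3.3 and 3.5 assume no relation between the training inputs and $P$, so they hold under arbitrary covariate shift. All our results concern squared loss. They do not cover classification, or function classes whose type 2 constant is large.

## A Two probabilistic lemmas

The first lemma says that a predictor without trained weights is exponentially unlikely to beat a linear benchmark.

**Lemma A.1 (Lower tail of the loss).** Let $P$ be a distribution on a finite set $\mathcal X$, and let $(F_x)_{x\in\mathcal X}$ and $(y_i)_{i\le n}$ be jointly centered Gaussian. For $U\subseteq\mathcal X$, $J\subseteq[n]$ and an integer $M\ge1$, put
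$$v_{U,J}(x)=\min_{|S|\le k}\operatorname{Var}(F_x\mid F_U,y_J,y_S),\qquad \nu=\min_{|U|\le M,\ |J|\le Mk}\mathbb E_x\,v_{U,J}(x).$$
Let $h(x)$ be computed from $x$ and at most $k$ adaptively chosen labels. Let $L=\mathbb E_x(h(x)-F_x)^2$, a function of $(F,y)$. If $\nu>0$, then for all $\lambda>0$,
$$\mathbb E\,e^{-\lambda ML/\nu}\le(1+2\lambda)^{-M/2}.$$

*Proof.* Start with $U=J=\emptyset$, and do the following for $t=1,\dots,M$.

1. Let $v_t=v_{U,J}$ and $Z_t=\mathbb E_xv_t(x)\ge\nu$. With fresh randomness, draw $X_t=x$ with probability $P(x)v_t(x)/Z_t$.
2. Run $h$ on $X_t$, and add the indices it reads to $J$.
3. Reveal $F_{X_t}$, and add $X_t$ to $U$.

Put $E_t=(h(X_t)-F_{X_t})^2/v_t(X_t)$. The denominator is positive almost surely.

Each variable to be revealed is selected using only earlier values and fresh randomness. Hence the law of $(F,y)$ given the history is the Gaussian law conditioned on the revealed values. After step 2, the number $h(X_t)$ is determined, while $F_{X_t}$ is Gaussian with variance at least $v_t(X_t)$. For $G\sim N(\mu,s^2)$ we have
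$$\mathbb E\,e^{-\lambda G^2}\le(1+2\lambda s^2)^{-1/2}. \tag{5}$$
Conditioning successively gives $\mathbb E\,e^{-\lambda\sum_tE_t}\le(1+2\lambda)^{-M/2}$.

Now condition on all of $(F,y)$ instead. The sampling weight cancels the denominator of $E_t$, so
$$\mathbb E[E_t\mid F,y,X_1,\dots,X_{t-1}]=\frac1{Z_t}\sum_{x:\,v_t(x)>0}P(x)\,(h(x)-F_x)^2\le\frac L\nu.$$
Jensen's inequality gives $\mathbb E[e^{-\lambda\sum_tE_t}\mid F,y]\ge e^{-\lambda ML/\nu}$. Taking expectations finishes the proof. ∎

A $(B,k)$-system with a fixed seed selects one of $2^B$ such predictors. Summing over them and averaging over the seed, its loss $L$ satisfies
$$\mathbb E\,e^{-\lambda ML/\nu}\le2^B(1+2\lambda)^{-M/2}. \tag{6}$$

The second lemma says that vectors which correlate with a small dictionary must correlate with each other.

**Lemma A.2.** Let $u,u_1,\dots,u_b$ be i.i.d. vectors of norm at most 1. Let $\mathcal D$ be a fixed set of $N$ vectors of norm at most $\sqrt2$. Then
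$$\Big(\mathbb E\max_{a\in\mathcal D}|\langle u,a\rangle|\Big)^2\le2\,\mathbb E\max_{i\le b}|\langle u,u_i\rangle|+\frac{2N}b.$$

*Proof.* Assign each vector to the cell of a maximizing $a$, and change its sign so that $\langle u,a\rangle\ge0$. Let $\pi_a$ be the probability of cell $a$, and let $\mu_a$ be its conditional mean. The left side equals $(\sum_a\pi_a\langle\mu_a,a\rangle)^2$, which is at most $2\sum_a\pi_a\|\mu_a\|^2$.

Condition on $u$ lying in cell $a$ and on some $u_i$ lying there too. The first such $u_i$ is an independent draw from the cell, so its expected inner product with $u$ is $\|\mu_a\|^2$. Therefore
$$\mathbb E\max_i|\langle u,u_i\rangle|\ge\sum_a\pi_a\big(1-(1-\pi_a)^b\big)\|\mu_a\|^2\ge\sum_a\pi_a\|\mu_a\|^2-\frac Nb,$$
where we used $\pi(1-\pi)^b\le1/b$. ∎

## B Proofs for Section 3

### B.1 Proof of Theorem 3.3

Take $M=\lceil16B/\varepsilon^2\rceil$ and $\lambda=\varepsilon/4$. By Jensen's inequality and (6),
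$$\frac{\mathbb EL}{\nu}\ge\frac{\ln(1+2\lambda)}{2\lambda}-\frac{B\ln2}{\lambda M}\ge1-\lambda-\frac\varepsilon4=1-\frac\varepsilon2.$$
Thus every system satisfies
$$\nu\le(1+\varepsilon)\,\mathbb EL. \tag{7}$$
This also holds trivially when $\nu=0$.

**Part (i).** Take $F_x=\bar f(x)$. By (1), $\mathbb EL$ is the excess risk of the system. Let $U,J$ attain $\nu$, and let $z=(F_U,y_J)$. These are at most $m$ linear functions of $y$. Let $S(x)$ attain $v_{U,J}(x)$. Gaussian conditioning gives weights, independent of the labels, for which
$$\mathbb E[\bar f(x)\mid z,y_{S(x)}]=\mathbb E[f_\star(x)\mid z]+\sum_{i\in S(x)}w_i(x)\big(y_i-\mathbb E[y_i\mid z]\big).$$
This is a rule (2) with excess risk $\nu$. Apply (7) and take the infimum over systems.

**Part (ii).** Take $F_x=f_\star(x)$, so that $\mathbb EL$ is the risk. Let $U,J$ attain $\nu$, and let $V$ be spanned by $U$ and $\{x_j:j\in J\}$.

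Conditioning also on $\Pi_V\theta$ cannot increase a Gaussian conditional variance. Once $\Pi_V\theta$ is known, $F_U$ is determined and $y_J$ reveals only $\sigma\xi_J$, which is independent of $\theta$ and the remaining noise. Hence
$$\operatorname{Var}(f_\star(x)\mid F_U,y_J,y_S)\ge\operatorname{Var}(f_\star(x)\mid\Pi_V\theta,y_{S\setminus J}).$$
The right side is the minimum of the expression in (3) over $w$ supported on $S\setminus J$. So $\mathsf A(V,k)\le\nu$, and (7) gives the first claim.

Let $\tilde f$ be $\hat f_V$ with $\theta$ in place of $\bar\theta$. Then
$$f_\star(x)-\tilde f(x)=\Big\langle\theta,(I-\Pi_V)\Big(x-\sum_iw_ix_i\Big)\Big\rangle-\sigma\sum_iw_i\xi_i,$$
which has mean square $\mathsf A(V,k)$. Since $\bar f-\hat f_V=\mathbb E[f_\star-\tilde f\mid y]$, Jensen's inequality and (1) give $R(\hat f_V)\le R_{\rm full}+\mathsf A(V,k)$. Finally, $R_{\rm full}\le\mathcal R(B,k)$. ∎

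### B.2 Proof of Proposition 3.4

Let $\ell\to\infty$, $h=2^\ell$, $k=\lfloor h/\ell\rfloor$ and $d=n=rh$. Take $x_i=e_i$. Let $H_{ab}=(-1)^{\langle a,b\rangle}$ for $a,b\in\{0,1\}^\ell$. Let $P$ be uniform on the rows of the orthogonal matrix $I_r\otimes H/\sqrt h$.

**The system.** By interpolation, some polynomial $q$ of degree at most $2\ell^{2/3}$ equals $(-1)^s$ at all integers $s$ with $|s-\ell/4|\le\ell^{2/3}$. By Hoeffding's inequality, $q(\langle a,b\rangle)\ne H_{ab}$ for at most a fraction $2e^{-2\ell^{1/3}}$ of pairs. So all but a fraction $o(1)$ of the rows have at most $k$ such exceptions.

Clip each label to $[-h,h]$ and round it to the nearest multiple of $\sigma$. Call the result $z_i$. In each of the $r$ blocks, store the sums
$$\sum_b z_b\prod_{j\in K}b_j,\qquad K\subseteq[\ell],\quad |K|\le2\ell^{2/3}.$$
There are $h^{o(1)}$ sums per block, each needing $O(\ell)$ bits. Hence $B=rk^{o(1)}$.

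These sums determine $\sum_bq(\langle a,b\rangle)z_b$ for every $a$. On a row with at most $k$ exceptions, read the exceptional labels and output $(Hz)_a/\sqrt h$ exactly. On other rows, output zero. By orthogonality, the risk is at most
$$\mathbb E(z_1-\theta_1)^2+o(1)\le(3\sigma/2)^2+o(1).$$

**The subspace bound.** The minimizing $w$ in (3) has $\|w\|_2\le1/\sigma$, by comparison with $w=0$. Every coordinate of $x$ has size at most $h^{-1/2}$. Therefore
$$\operatorname{dist}(x-w,V)\ge\langle x-w,(I-\Pi_V)x\rangle\ge1-\|\Pi_Vx\|^2-\frac{\sqrt{k/h}+\|\Pi_Vx\|}{\sigma}.$$
Since $\mathbb E\|\Pi_Vx\|^2=\dim V/n\le1/\ell$, the expectation of the right side tends to 1. Jensen's inequality gives $\mathsf A(V,k)\ge1-o(1)$. ∎

### B.3 Proof of Theorem 3.5

Let $\mathcal G$ be the convex hull of $\{\theta\theta^\top:\|\theta\|_*\le1\}$, a compact set. Fix $\Gamma=\sum_j\pi_j\theta_j\theta_j^\top\in\mathcal G$, and draw $\theta=\sum_j\gamma_j\sqrt{\pi_j}\,\theta_j\sim N(0,\Gamma)$. Then $\mathbb E\|\theta\|_*^2\le\tau^2$.

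Put $s=2\tau\ge2$. Run the given system on the labels $y/s+\sigma\sqrt{1-s^{-2}}\,\xi'$, where the standard Gaussian vector $\xi'$ is part of the seed. Multiply its output by $s$. This new $(B,k)$-system has risk at most $s^2R_0$ whenever $\|\theta\|_*\le s$. By two applications of Markov's inequality, its loss $L=\mathbb E_x(\hat f(x)-f_\star(x))^2$ satisfies
$$\Pr(L\le16\tau^2R_0)\ge\tfrac12. \tag{8}$$

Apply (6) with $F_x=f_\star(x)$, $M=B+1$ and $\lambda=4$. If $\nu>0$, then (8) gives
$$\tfrac12e^{-64M\tau^2R_0/\nu}\le2^{M-1}3^{-M}.$$
Hence $\nu\le64\tau^2R_0/\ln(3/2)\le158\,\tau^2R_0$.

Given $y$ and the seed, $f_\star-\bar f$ is a centered Gaussian element of $L^2(P)$. Its covariance eigenvalues $\mu_j$ sum to $R_{\rm full}$. If $R_{\rm full}>0$, applying (5) in an eigenbasis gives
$$\mathbb E\,e^{-4L/R_{\rm full}}\le\prod_j(1+8\mu_j/R_{\rm full})^{-1/2}\le\tfrac13.$$
With (8), this yields $R_{\rm full}\le158\,\tau^2R_0$.

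Now apply the construction in part (ii) of Section B.1 to the features $\Gamma^{1/2}x$. It gives a rule of the required form whose risk under $N(0,\Gamma)$ is at most $R_{\rm full}+\nu\le316\,\tau^2R_0$.

The risk of a linear rule at a fixed $\theta$ is an affine function of $\theta\theta^\top$. Its risk under $N(0,\Gamma)$ is the same function evaluated at $\Gamma$. Finite mixtures of rules give a convex set of affine functions on the compact convex set $\mathcal G$. The minimax theorem [22] therefore allows us to exchange the infimum over mixtures with the maximum over $\mathcal G$. So some mixture has risk at most $320\,\tau^2R_0$ throughout $\mathcal G$. ∎

### B.4 Proof of Proposition 3.6

The second moment matrix is diagonal, with entries $\asymp j^{-\beta}$ in the first block and $j^{-\alpha}$ in the second. Its $p$-th largest entry is $\asymp p^{-\beta}$. Hence $\mathsf A(V_p,0)\asymp p^{1-\beta}$, and $V_p$ contains exactly the first $q_p\asymp p^{\beta/\alpha}$ shared coordinates.

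**Upper bounds.** Every value of $c$ occurs in the training set. Retrieve an example with the same $c$ and give it weight 1. If $V$ contains the first $q$ shared coordinates, the risk is at most $4\sum_{j>q}j^{-\alpha}=O(q^{1-\alpha})$. Take $q=q_p$ for the sequential rule and $q=p$ for the joint rule.

To bound $\mathcal R(p,k)$, quantize the $j$-th shared coefficient, for $j\le q$, with $\lceil\alpha\log_2(q/j)\rceil$ bits. A symmetric clipped uniform quantizer with $t$ bits has mean squared error $O(2^{-t})$ on a standard Gaussian. The quantization errors are independent and centered, so the risk remains $O(q^{1-\alpha})$. The total number of bits is $O(q)$, so we may take $q\asymp p$.

**Lower bounds.** Suppose the projection of $V$ onto the shared coordinates $q+1,\dots,2q$ has dimension at most $r$. Restrict to this block and rescale it so that $x$ becomes a sign vector $s$. Let $V'$ be the image of $V$. For a retrieved set $S$, the squared distance in (3) is at least
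$$(2q)^{-\alpha}\big(q-\|\Pi_{V'}s\|^2-\|\Pi_Ss\|^2\big),$$
where $\Pi_S$ is a fixed projection of rank at most $k$.

For a standard Gaussian vector $\gamma$,
$$\mathbb E\,e^{\|\Pi_Ss\|^2/4}=\mathbb E\,e^{\langle\Pi_S\gamma,s\rangle/\sqrt2}\le\mathbb E\,e^{\|\Pi_S\gamma\|^2/4}\le2^{k/2}.$$
Summing over at most $n^k$ sets gives $\mathbb E\max_S\|\Pi_Ss\|^2\le4k\ln(2n)$. Thus
$$\mathsf A(V,k)\ge(2q)^{-\alpha}\big(q-r-4k\ln(2n)\big).$$
For $V_p$, take $q=q_p$ and $r=0$. For a general $V$ of dimension at most $Cp$, with $C$ a fixed integer, take $r=Cp$ and $q=2r$. This proves the joint lower bound. By Theorem 3.3(ii), it also proves the lower bound on $\mathcal R(p,k)$. ∎

## C Proofs for Section 4

Given the inputs, every prediction and residual is linear in $(\theta,\xi)$. We identify it with its coefficient vector in $\mathbb R^{d+n}$, so that inner products are covariances. Write $u_t(x)=f_\star(x)-\hat f_t(x)$. Let $Q$ be the projection orthogonal to the labels in $I_{\rm base}$. The construction has the following properties.

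- $u_0(x)=Qf_\star(x)$, and $r_i=Qy_i=u_0(x_i)+\sigma\xi_i$ for $i\in I_0$.
- $u_t(x)$ is the part of $u_0(x)$ orthogonal to the $t$ retrieved residuals. Hence $\|u_t(x)\|^2=\langle u_t(x),u_0(x)\rangle\le1$.
- The function $u_t$ involves no inputs or noise from later batches. For $i\in I_{t+1}$ we have $r_i=u_t(x_i)+\sigma\xi_i$, so $\langle u_t(x),r_i\rangle=\langle u_t(x),u_t(x_i)\rangle$.
- Every stored residual has $\|r_i\|^2\le2$.

In Sections C.1–C.4, $\mathbb E$ averages over the training inputs and $x$. An empty maximum is zero.

### C.1 The error of the base model has no dominant directions

**Lemma C.1.** Let $\Pi$ be an orthogonal projection of rank at most $m$, which may depend on the training inputs. Then $\mathbb E\|\Pi u_0(x)\|^2\le\sqrt{2m/p}$. If $|I_0|\ge p$, then also
$$\mathbb E\,\frac1{|I_0|}\sum_{i\in I_0}\|\Pi u_0(x_i)\|^2\le\sqrt{3m/p}.$$

*Proof.* Number the base examples $1,\dots,p$, and let $K_j$ be the posterior covariance kernel after $j$ of them. The Gaussian update gives
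$$K_j(x,x)-K_{j+1}(x,x)=\frac{K_j(x,x_{j+1})^2}{K_j(x_{j+1},x_{j+1})+\sigma^2}\ge\tfrac12K_j(x,x_{j+1})^2.$$
Summing, $\sum_{j<p}\mathbb E\,K_j(x,x')^2\le2$ for an independent $x'\sim P$. Since $0\preceq K_{j+1}\preceq K_j$, the Hilbert–Schmidt norms of these kernels on $L^2(P)$ are nonincreasing. So $\mathbb E\,K_p(x,x')^2\le2/p$.

Let $\Sigma=\mathbb E_x[u_0(x)u_0(x)^\top]$. Then $\|\Sigma\|_F^2=\mathbb E_{x,x'}K_p(x,x')^2$ and $\operatorname{tr}(\Pi\Sigma)\le\sqrt m\,\|\Sigma\|_F$. This proves the first claim. The empirical version $\hat\Sigma$ over $I_0$ has $\mathbb E\|\hat\Sigma\|_F^2\le2/p+1/|I_0|$, which proves the second. ∎

### C.2 Competing with an unseen dictionary

**Lemma C.2.** Suppose that $u_0(x)=h_1(x)+h_2(x)+e(x)$, where
$$h_1(x)\in\Lambda\operatorname{aconv}\{r_i:i\in I_0\},\qquad h_2(x)\in\Lambda\operatorname{aconv}\mathcal D,$$
and $\mathcal D$ consists of $N$ vectors of norm at most $\sqrt2$. The set $\mathcal D$ and the decomposition may depend on the inputs in $I_{\rm base}\cup I_0$. Then
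$$\mathbb E\,R(\hat f_T)\le\mathbb E\|e(x)\|^2+7\Lambda T^{-1/4}+3\Lambda\sqrt{\mathbb EN/b}.$$

*Proof.* Put
$$\rho_t=\mathbb E\|u_t(x)\|^2,\qquad c_t=\mathbb E\max_{i\in I_0\cup I_{t+1}}|\langle u_t(x),r_i\rangle|.$$
Retrieving $r_i$ reduces $\|u_t(x)\|^2$ by at least $\langle u_t(x),r_i\rangle^2/2$. So $\rho_t-\rho_{t+1}\ge c_t^2/2$. As $\rho_0\le1$, some $t<T$ has $c_t\le\sqrt{2/T}$.

For this $t$, suppressing $x$,
$$\|u_t\|^2=\langle u_t,u_0\rangle\le\Lambda\max_{i\in I_0}|\langle u_t,r_i\rangle|+\Lambda\max_{a\in\mathcal D}|\langle u_t,a\rangle|+\tfrac12\|u_t\|^2+\tfrac12\|e\|^2.$$
Condition on the inputs in $I_{\rm base},I_0,\dots,I_t$. Then $\mathcal D$ is fixed, and the vectors $u_t(x)$ and $u_t(x_i)$ for $i\in I_{t+1}$ are i.i.d. Lemma A.2 and Jensen's inequality give
$$\mathbb E\max_{a\in\mathcal D}|\langle u_t,a\rangle|\le\sqrt{2c_t+2\,\mathbb EN/b}.$$
Therefore
$$\rho_T\le\rho_t\le\mathbb E\|e\|^2+2\Lambda c_t+2\Lambda\sqrt{2c_t+2\,\mathbb EN/b}.$$
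Substituting $c_t\le\sqrt{2/T}$ proves the lemma. ∎

### C.3 Proof of Theorem 4.2

We prove the bound with $18\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1/3$. Rescaling $\varepsilon$ then gives the theorem. Take $m$ from (4), and set
$$\Lambda=\frac{\sqrt k}\sigma,\quad\delta=\frac\varepsilon k,\quad\eta=\frac{\sqrt\varepsilon}\Lambda,\quad T=\Big\lceil\frac{\Lambda^4}{\varepsilon^4}\Big\rceil,\quad\kappa=\frac{\varepsilon^2\delta\eta^2}{2T\Lambda^2},\quad p=\Big\lceil\frac{3m}{\kappa^2}\Big\rceil.$$

If $n<p/\delta$, put all examples in the base model and use no rounds. This has size $B\cdot\operatorname{poly}(k/(\sigma\varepsilon))$ and risk $R_{\rm full}$, so we are done.

Otherwise let $b=\lfloor\delta n/T\rfloor$. Since $\delta n\ge p\ge T$, we have $b\ge\delta n/(2T)$. Also $|I_0|\ge(1-2\delta)n\ge p$.

**Step 1: restrict the competitor to the pool.** Let $\mathsf A_I(V,k)$ denote (3) with $w$ supported on $I$. Fix the inputs, and take the subspace from Theorem 3.3(ii) with its minimizing weights. A uniformly random set $I$ of size $|I_0|$ fails to contain the support of $w(x)$ with probability at most $2\delta k=2\varepsilon$. In that case use $w=0$, at cost at most 1. By exchangeability of the inputs and $\mathcal R_n\le1$,
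$$\mathbb E\inf_{\dim V\le m}\mathsf A_{I_0}(V,k)\le\mathcal R_n(B,k)+3\varepsilon.$$

Choose $V$ within $\varepsilon$ of this infimum, as a function of the pool inputs, and take its minimizing weights. Then
$$f_\star(x)=\langle\theta,v(x)\rangle+\sum_{i\in I_0}w_i(x)y_i+e^*(x),\qquad\mathbb E\|e^*(x)\|^2\le\mathcal R_n(B,k)+4\varepsilon, \tag{9}$$
with $v(x)\in V$. Comparison with $w=0$ gives $\sigma^2\|w(x)\|_2^2\le1$. Hence $\|w(x)\|_1\le\Lambda$.

**Step 2: few residuals have a large component in the competitor's subspace.** Let $\Pi$ project onto $\{Q\langle\theta,v\rangle:v\in V\}$. Call $i\in I_0$ *bad* if $\|\Pi r_i\|>\eta$, and *good* otherwise. Let $N$ be the number of bad indices.

For $i\in I_0$ we have $\Pi\xi_i=0$, so $\Pi r_i=\Pi u_0(x_i)$. Lemma C.1 gives
$$\mathbb E\|\Pi u_0(x)\|^2\le\kappa\le\varepsilon,\qquad\frac{\mathbb EN}b\le\frac{n\kappa}{b\eta^2}\le\frac{\varepsilon^2}{\Lambda^2}.$$

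**Step 3: treat the bad residuals as an unseen dictionary.** Define
$$h_1=\sum_{i\text{ good}}w_ir_i,\qquad h_2=\sum_{i\text{ bad}}w_i(I-\Pi)r_i,\qquad\mathcal D=\{(I-\Pi)r_i:i\text{ bad}\}.$$
Applying $(I-\Pi)Q$ to (9) shows that $u_0=h_1+h_2+e$, where
$$e=\Pi(u_0-h_1)+(I-\Pi)Qe^*.$$
The two terms of $e$ are orthogonal, and $\|\Pi h_1\|\le\Lambda\eta=\sqrt\varepsilon$. Thus
$$\mathbb E\|e\|^2\le2\kappa+2\varepsilon+\mathbb E\|e^*\|^2\le\mathcal R_n(B,k)+8\varepsilon.$$
Lemma C.2 adds at most $7\varepsilon+3\varepsilon$. ∎

### C.4 Proof of Theorem 4.3

**Part (i).** The minimizing weights in (3) satisfy $\|w\|_1\le\sqrt k/\sigma$, as in Step 1 above. Taking the training inputs as the dictionary gives $\mathsf S(m,n,\sqrt k/\sigma)\le\mathsf A(V,k)$ whenever $\dim V\le m$. Apply Theorem 3.3(ii) and average over the inputs.

**Part (ii).** Take any $V$ and any dictionary $a_1,\dots,a_N$ allowed in $\mathsf S(m,N,\Lambda)$. Write $x=v(x)+\sum_jc_j(x)a_j+\zeta(x)$, with $v(x)\in V$, $\|c(x)\|_1\le\Lambda$ and $\|\zeta(x)\|$ minimal. Define $\Pi$ from $V$ as in Step 2. Then
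$$u_0(x)=\sum_jc_j(x)\,(I-\Pi)Q\langle\theta,a_j\rangle+\Big[\Pi u_0(x)+(I-\Pi)Q\langle\theta,\zeta(x)\rangle\Big].$$
By orthogonality and Lemma C.1, the bracket has mean squared norm at most $\sqrt{2m/p}+\mathbb E\|\zeta(x)\|^2$. Apply Lemma C.2 with $h_1=0$, and take the infimum. ∎

### C.5 Proof of Corollary 4.4

Both sides are nonincreasing in $C$, so the limits exist. Theorem 4.3(i), with $\varepsilon\to0$, shows that the left limit is at least the right one.

Conversely, fix $C$ and $\varepsilon\in(0,1)$. Implicit constants below depend only on $C,\varepsilon,\sigma$. By Theorem 4.3(ii), iterated ResMem has risk at most $\mathsf S^{(j)}(CB_j,Cn_j,C)+\varepsilon$ with $p=O(B_j)$, $T=O(1)$ and $b=O(n_j)$. It uses $O(n_j)$ examples. It remains to implement it as in Definition 3.2.

By induction, the residuals retrieved in $t$ rounds involve at most $2^t-1$ labels outside $I_{\rm base}$. Their indices depend only on the inputs. The system reads these labels directly.

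Write $\hat f_T(x)=\sum_ic_i(x)y_i$. Its noise component gives $\sigma^2\|c(x)\|_2^2\le\|u_T(x)\|^2\le1$. Round each base label independently and without bias to an adjacent multiple of $\sigma\varepsilon$. This adds at most $\varepsilon^2$ to the risk.

The resulting integer vector has expected $\ell_1$ norm at most $2p/(\sigma\varepsilon)$. With probability at least $1-\varepsilon^2$, its norm is therefore at most $2p/(\sigma\varepsilon^3)$. There are $2^{O(p)}$ such integer vectors, so the system can store it in $O(B_j)$ bits. On the remaining event it stores a flag and predicts zero. By Cauchy–Schwarz and $\mathbb Ef_\star(x)^4\le3$, this costs at most $\sqrt3\,\varepsilon$.

We have built an $(O(B_j),O(1))$-system on $O(n_j)$ examples with risk at most $\mathsf S^{(j)}(CB_j,Cn_j,C)+4\varepsilon$, uniformly in $j$. Letting $\varepsilon\to0$ and $C\to\infty$ completes the proof. ∎
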